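# Hidden Convexity in the Optimal Control of Viscous Unidirectional Evolutionary VIs arising in Damage Mechanics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether control problems for viscous damage models have minimizers when the load is only square integrable in time, and what separates strong stationarity from optimality. The control cost is taken in the norm dual to the viscosity. For $L^2$-viscosity, and under a stability condition for $H^1_0$-viscosity, we compute the relaxed problem: one adds the complementarity gap to the objective, weighted by exactly twice the Tikhonov parameter. Without fatigue, or with moderate linear fatigue, this problem is strictly convex. Consequently there is at most one local minimizer, it is global, and it is characterized by an explicit strengthening of strong stationarity. For targets that grow below a critical speed there may be no local minimizer at all.

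## 1. Introduction

Viscous damage evolutions are described by variational inequalities of the form
$$
0\le \dot y\ \perp\ \mathcal V\dot y+a(y)-\ell\ \ge 0\quad\text{a.e. in }(0,T),\qquad y(0)=0. \tag{EVI}
$$
Here $\mathcal V$ is the viscosity and $\ell$ the load. The resistance $a(y)$ consists of an elastic part and a history-dependent toughness. Betz [3, 4] wrote such inequalities as non-smooth ODEs in Hilbert space and proved, for damage models with and without fatigue, that locally optimal loads are strongly stationary.

The loads in [3, 4] are only square integrable in time, and a local minimizer is assumed to be given. The direct method does not provide one, because the control-to-state map is not weakly continuous. Related works use controls with a time derivative [5, 9]. This leaves three questions. *Do local minimizers exist? How many are there? How are they recognized among the strongly stationary points?*

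We answer these questions for
$$
\min_{\ell\in L^2(0,T;Y^*)}\ J(y,\ell):=j(y)+\frac\nu2\int_0^T\|\ell\|_{\mathcal V^{-1}}^2\,dt\qquad\text{s.t. $y$ solves (EVI).} \tag{P}
$$
Let $\mu:=\mathcal V\dot y+a(y)-\ell$ be the slack. Under the hypotheses stated below, the main findings are:

- The relaxation of (P) is the minimization of $J+2\nu\int_0^T\langle\mu,\dot y\rangle\,dt$ subject to $\dot y\ge0$, $\mu\ge0$. This problem is *strictly convex*. Hence (P) has at most one local minimizer, which is global.
- An explicit optimality system is *equivalent to optimality*. For $L^2$-viscosity it is the system of [3] together with one pointwise inequality, $\xi\ge-2\nu|z|$. Here $\xi$ is the adjoint state and $z$ is the argument of the max-function.
- For $L^2$-viscosity and small $\nu$, existence is decided by the *speed of the target*. Fast targets give exactly one local minimizer. Targets that creep on a set of positive measure give none.

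The closest results known to us concern the elliptic obstacle problem. Ahmad Ali, Deckelnick and Hinze [1] show that multiplier inequalities of the same shape as ours are sufficient for global optimality; see also Christof and Wachsmuth [7], who moreover identify convex special cases. In our setting such inequalities hold at *every* local minimizer, with a constant that also makes them sufficient. Minimum principles for finite-dimensional complementarity systems are given in [10, 16], and the difficulty of proving existence under complementarity constraints is pointed out in [8, 10]. Penalization by gap functionals, with weight tending to infinity, is studied in [14].

Several of our tools are classical: needle variations and chattering [18], the completion of the square used for gradient systems in large deviations [11], and the convexification of $L^0$-type costs [17]. Lemma 4.1 is related to the relaxation of Dirichlet problems by Chipot and Dal Maso [6].

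The paper is organized as follows. Section 2 recalls the setting of [3]. Section 3 contains the abstract results. They rest on a splitting property of the cone, which Section 4 verifies for both damage models of [3]. Subsection 4.3 treats the penalization limit, that is, the unidirectional diffusion equation with the standard $L^2$ tracking objective.

The scope of the results is as follows. Relaxation and necessity hold for all fatigue laws of [3], while convexity is proved for linear ones only. For $H^1_0$-viscosity we need the state to be stable, and we derive this from the data in the absence of fatigue. In the two-field model the control in (P) is the effective load. For the two-field problem exactly as posed in [3], we prove non-existence of global minimizers for an explicit target, and convergence to a convex problem in the penalization limit.

### Notation

The Hilbert space $Y$ carries the scalar product $(\cdot,\cdot)=\langle\mathcal V\cdot,\cdot\rangle$. Its norm and the dual norm are both written $\|\cdot\|$, and $\|\cdot\|_2$ is the corresponding $L^2(0,T)$-norm. Given a cone $\mathcal C\subset Y$, we write $v\ge0$ if $v\in\mathcal C$, and $\mu\ge0$ if $\mu\in Y^*$ is nonnegative on $\mathcal C$. If in addition $\langle\mu,v\rangle=0$, the pair is *complementary*, written $0\le v\perp\mu\ge0$. As in [3], $H^1_0(0,T;Y)$ consists of the $H^1$-functions vanishing at $t=0$. Finally, $s^\pm:=\max(\pm s,0)$.

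## 2. The strong stationarity conditions

**Assumption 2.1.**

1. $Y$ is a real separable Hilbert space, $\mathcal V\in\mathcal L(Y,Y^*)$ is self-adjoint and coercive, and $\mathcal C\subset Y$ is a closed convex cone.
2. $a(y)=Ay+\mathcal K(y)$, where $A\in\mathcal L(Y,Y^*)$ is self-adjoint and positive semidefinite. The map $\mathcal K:L^2(0,T;Y)\to L^2(0,T;Y^*)$ is Gâteaux differentiable and satisfies $\|\mathcal K(y_1)(t)-\mathcal K(y_2)(t)\|\le C\int_0^t\|y_1-y_2\|\,ds$ a.e.
3. $\nu>0$ and $j(y)=j_1(y)+j_2(y(T))$, where $j_1:L^2(0,T;Y)\to\mathbb R$ and $j_2:Y\to\mathbb R$ are Fréchet differentiable and bounded below.

This assumption is in force throughout. Local optimality refers to the norm $\|\cdot\|_2$ of the load.

For $\omega\in Y^*$ let $f(\omega)$ be the projection of $\mathcal V^{-1}\omega$ onto $\mathcal C$. It is characterized by
$$
0\le f(\omega)\ \perp\ \sigma(\omega):=\mathcal Vf(\omega)-\omega\ \ge0 .
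$$
By Moreau's decomposition, $\sigma(\omega)$ is the unique minimizer of $\|\omega+\mu\|$ over $\mu\ge0$. According to [3, Sec. 3], (EVI) is equivalent to $\dot y=f(\ell-a(y))$, $y(0)=0$, and has a Lipschitz solution map $S:L^2(0,T;Y^*)\to H^1_0(0,T;Y)$.

With any pair $(y,\ell)\in H^1_0(0,T;Y)\times L^2(0,T;Y^*)$, whether or not it solves (EVI), we associate $\mu$, $\lambda$ and $\xi$ by
$$
\begin{gathered}
\mu=\mathcal V\dot y+a(y)-\ell,\qquad \lambda=-\nu\mathcal V^{-1}\ell,\\
-\dot\xi+a'(y)^*\lambda=j_1'(y),\qquad \xi(T)=j_2'(y(T)).
\end{gathered}\tag{2.1}
$$
Let $y=S(\ell)$ and $z:=\ell-a(y)$, and suppose that $f$ is directionally differentiable. Strong stationarity in the sense of [3] then reads
$$
\langle\xi(t),f'(z(t);\omega)\rangle\ge\langle\omega,\lambda(t)\rangle\qquad\forall\,\omega\in Y^*,\ \text{a.e. in }(0,T). \tag{2.2}
$$
For $Y=L^2(\Omega)$, $\mathcal V=I$ and the cone of nonnegative functions, this becomes
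$$
\lambda=\xi\ \text{ where }z>0,\qquad \lambda=0\ \text{ where }z<0,\qquad 0\le\lambda\le\xi\ \text{ where }z=0. \tag{2.3}
$$

## 3. Formulation of the control problem as a convex problem

### 3.1. Preliminaries

**Definition 3.1 (The relaxed problem).** Let $\mathcal A$ be the set of pairs $(y,\ell)$ with $\dot y\ge0$ and $\mu\ge0$ a.e. The *gap* of such a pair is $G(y,\ell):=\int_0^T\langle\mu,\dot y\rangle\,dt\ge0$. We consider
$$
\min_{(y,\ell)\in\mathcal A}\ \mathcal I(y,\ell):=J(y,\ell)+2\nu\,G(y,\ell). \tag{R}
$$

A pair in $\mathcal A$ solves (EVI) exactly when its gap vanishes. Hence $\inf(\mathrm R)\le\inf(\mathrm P)$.

We abbreviate $u:=2\dot y-\mathcal V^{-1}\ell$ and $\pi:=\xi+2\nu a(y)$. By (2.1),
$$
\mathcal Vu=\mathcal V\dot y+\mu-a(y),\qquad \lambda+2\nu\dot y=\nu u,\qquad \xi-\mathcal V\lambda+2\nu\mu=\pi+\nu\mathcal Vu. \tag{3.1}
$$

**Lemma 3.2.** *It holds that*
$$
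\mathcal I(y,\ell)=\Phi(y)+\frac\nu2\|u\|_2^2,\qquad\text{where }\ \Phi(y):=j(y)+2\nu\int_0^T\langle a(y),\dot y\rangle\,dt .
$$

*Proof.* For $v\in Y$ and $b,\mu\in Y^*$, expanding the squares gives
$$
\|\mathcal Vv+b-\mu\|^2+4\langle\mu,v\rangle=\|\mathcal Vv+\mu-b\|^2+4\langle b,v\rangle. \tag{3.2}
$$
Take $v=\dot y$ and $b=a(y)$, and integrate. ∎

If $\mathcal K\equiv\kappa_0\in Y^*$ is constant, we set $E(y):=\frac12\langle Ay,y\rangle+\langle\kappa_0,y\rangle$. In this case
$$
\Phi(y)=j(y)+2\nu E(y(T)),\qquad \dot\pi=\nu Au-j_1'(y),\qquad \pi(T)=j_2'(y(T))+2\nu a(y)(T). \tag{3.3}
$$

**Definition 3.3 (Splitting).** Let $v\ge0$, $\mu\ge0$ and $w:=\mathcal Vv+\mu$. The pair $(v,\mu)$ *splits* if $v$ lies in the closed convex hull of
$$
\{v'\in Y:\ 0\le v'\perp w-\mathcal Vv'\ge0\}.
$$
We denote by $\mathcal D$ the set of all $b\in Y^*$ such that $(v,\sigma(\mathcal Vv-b))$ splits for every $v\ge0$.

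**Lemma 3.4 (Minimum principle).** *Let $\ell$ be locally optimal for (P), let $y=S(\ell)$, and set*
$$
\Theta_t(v,m):=\frac\nu2\|\mathcal Vv+m-a(y)(t)\|^2+\langle\pi(t),v\rangle .
$$
*For a.a. $t$, the inequality $\Theta_t(v,m)\ge\Theta_t(\dot y(t),\mu(t))$ holds for every pair $(v,m)$ that splits.*

*Proof.* Let $t\in(0,T)$ be an $L^2$-Lebesgue point of $\dot y$, $a(y)$ and $\ell$. First let $(v,m)$ be complementary. Define $(v_\tau,\mu_\tau)$ as $(v,m)$ on $(t,t+\tau)$ and as $(\dot y,\mu)$ elsewhere, and put
$$
y_\tau:=\int_0^\cdot v_\tau\,ds,\qquad \hat\ell_\tau:=\mathcal Vv_\tau+a(y)-\mu_\tau,\qquad \ell_\tau:=\hat\ell_\tau+a(y_\tau)-a(y).
$$
Then $y_\tau=S(\ell_\tau)$, and $\hat\ell_\tau,\ell_\tau\to\ell$ in $L^2$ as $\tau\searrow0$. Moreover, $(y_\tau-y)/\tau$ converges to $h:=\chi_{[t,T]}(v-\dot y(t))$, both in $L^2(0,T;Y)$ and at time $T$. Since $a$ is Lipschitz and Gâteaux differentiable, $(a(y_\tau)-a(y))/\tau\to a'(y)h$ in $L^2$. Dividing $J(y_\tau,\ell_\tau)-J(y,\ell)\ge0$ by $\tau$, we obtain in the limit
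$$
j'(y)h-\int_0^T\langle a'(y)h,\lambda\rangle\,ds+\frac\nu2\|\mathcal Vv+a(y)(t)-m\|^2-\frac\nu2\|\ell(t)\|^2\ge0 .
$$
By (2.1), the first two terms add up to $\langle\xi(t),v-\dot y(t)\rangle$. Now (3.2) gives the assertion for complementary pairs.

For fixed $w$, the map $v\mapsto\Theta_t(v,w-\mathcal Vv)$ is affine and continuous. The inequality therefore extends to all pairs that split. ∎

### 3.2. Main results

**Theorem 3.5 (Relaxation).**

1. *If $\ell_n\rightharpoonup\ell$ in $L^2(0,T;Y^*)$ and $S(\ell_n)\to y$ in $C([0,T];Y)$, then $(y,\ell)\in\mathcal A$ and $\liminf J(S(\ell_n),\ell_n)\ge\mathcal I(y,\ell)$.*
2. *If $(y,\ell)\in\mathcal A$ and $(\dot y(t),\mu(t))$ splits for a.a. $t$, then there is such a sequence with $J(S(\ell_n),\ell_n)\to\mathcal I(y,\ell)$.*

*Proof.* 1. The states $y_n=S(\ell_n)$ are bounded in $H^1(0,T;Y)$. So $\dot y_n\rightharpoonup\dot y$, while $a(y_n)\to a(y)$ strongly. The sign conditions pass to the limit, and $\Phi(y_n)\to\Phi(y)$. Since $J(y_n,\ell_n)=\mathcal I(y_n,\ell_n)$, the claim follows from Lemma 3.2.

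2\. Let $w:=\mathcal V\dot y+\mu$. The set of pairs that split is separable and contains $0$. Hence $(\dot y,\mu)$ is an $L^2$-limit of step functions with values in this set.

Consider an interval on which such a step function equals $(v^0,\mu^0)$. Approximate $v^0$ by a finite convex combination $\sum_i\theta_iv^i$, where the pairs $(v^i,\mu^i)$ are complementary and $\mathcal Vv^i+\mu^i=\mathcal Vv^0+\mu^0$. Divide the interval into short subintervals, and use the value $(v^i,\mu^i)$ on the fraction $\theta_i$ of each.

This produces complementary step functions $(v_n,\mu_n)$ with
$$
w_n:=\mathcal Vv_n+\mu_n\to w\ \text{ in }L^2(0,T;Y^*),\qquad y_n:=\int_0^\cdot v_n\,ds\to y\ \text{ in }C([0,T];Y).
$$
Complementarity gives $\|v_n\|\le\|w_n\|$, so $v_n\rightharpoonup\dot y$. Set $\ell_n:=\mathcal Vv_n+a(y_n)-\mu_n$. Then $y_n=S(\ell_n)$, and
$$
2\mathcal Vv_n-\ell_n=w_n-a(y_n)\to\mathcal Vu\quad\text{strongly in }L^2(0,T;Y^*).
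$$
Thus $\ell_n\rightharpoonup\ell$, and Lemma 3.2 gives $J(y_n,\ell_n)\to\mathcal I(y,\ell)$. ∎

**Theorem 3.6 (Optimality system).** *Let $\ell$ be locally optimal for (P), and let $y=S(\ell)$ satisfy $a(y)(t)\in\mathcal D$ a.e. Then, a.e. in $(0,T)$,*
$$
0\le\lambda+2\nu\dot y\ \perp\ \mu\ge0,\qquad\quad 0\le\dot y\ \perp\ \xi-\mathcal V\lambda+2\nu\mu\ge0. \tag{OS}
$$

*Proof.* For fixed $v\ge0$, the minimum of $\Theta_t(v,m)$ over $m\ge0$ is attained at $m=\sigma(\mathcal Vv-a(y)(t))$, and this pair splits. By Lemma 3.4, $(\dot y(t),\mu(t))$ therefore minimizes $\Theta_t$ over all $v\ge0$, $m\ge0$. The partial derivatives of $\Theta_t$ at this point are $\pi+\nu\mathcal Vu$ and $\nu u$. In view of (3.1), the first-order conditions are (OS). ∎

**Remark 3.7.** For $y=S(\ell)$, the system (OS) implies (2.2). Indeed, $\Theta_t$ is convex, so (OS) and (3.2) show that $\ell(t)$ minimizes $\omega\mapsto\frac\nu2\|\omega\|^2+\langle\xi(t),f(\omega-a(y)(t))\rangle$. The first-order condition for this minimum is (2.2).

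**Assumption 3.8.** The map $\mathcal K$ is affine, and $\Phi$ is strictly convex on $H^1_0(0,T;Y)$.

By (3.3), this holds for every $\nu$ and $T$ if $\mathcal K$ is constant and $j$ is strictly convex.

**Theorem 3.9 (Hidden convexity).** *Let Assumption 3.8 hold.*

1. *(R) has a unique solution $(y^*,\ell^*)$. It is the only pair in $\mathcal A$ that satisfies (OS).*
2. *If $a(y^*)(t)\in\mathcal D$ a.e., then $\inf(\mathrm P)=\min(\mathrm R)$, and the infimum is attained if and only if $G(y^*,\ell^*)=0$.*
3. *For a control $\ell$ with $a(S(\ell))(t)\in\mathcal D$ a.e., the following are equivalent:*
   - *(a) $\ell$ is locally optimal for (P);*
   - *(b) $(S(\ell),\ell)$ satisfies (OS);*
   - *(c) $(S(\ell),\ell)=(y^*,\ell^*)$;*
   - *(d) $\ell$ is the unique global minimizer of (P).*

*Proof.* 1. The set $\mathcal A$ is nonempty, closed and convex. By Lemma 3.2, $\mathcal I$ is continuous and strictly convex. On a sublevel set of $\mathcal I$ in $\mathcal A$, both $\|\ell\|_2$ and $G$ are bounded. From $\|\dot y\|^2=\langle\mu,\dot y\rangle+\langle\ell-a(y),\dot y\rangle$ we get
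$$
\|\dot y(t)\|^2\le2\langle\mu(t),\dot y(t)\rangle+2\|\ell(t)-a(0)(t)\|^2+C\int_0^t\|\dot y\|^2\,ds .
$$
Gronwall's lemma bounds $\|\dot y\|_2$. Hence (R) has a unique solution.

In the variables $(\dot y,\mu)$, (R) is the minimization of a differentiable convex functional over a product of two cones. By (2.1), its partial gradients are $\xi-\mathcal V\lambda+2\nu\mu$ and $\lambda+2\nu\dot y$. So (OS) characterizes the solution.

2\. By (OS) and (3.1), $\mu^*=\sigma(\mathcal V\dot y^*-a(y^*))$. Thus $(\dot y^*,\mu^*)$ splits a.e., and Theorem 3.5 gives $\inf(\mathrm P)\le\min(\mathrm R)$. Consequently, the global minimizers of (P) are the solutions of (R) with zero gap.

3\. Theorem 3.6 gives (a)⇒(b), and part 1 gives (b)⇒(c). Since $J=\mathcal I$ on the graph of $S$, (c) implies (d). Finally, (d) implies (a). ∎

The gap can be positive for very simple data.

**Proposition 3.10 (A slow target).** *Let $\mathcal K\equiv\kappa_0=\mathcal Ve\ge0$, where $0\le e\ne0$ and $Ae=\gamma\kappa_0$ for some $\gamma\ge0$. Let $j(y)=\frac12\|y-\hat y\|_2^2$ with $\hat y(t)=cte$, where $0<c<1$ and $4\nu<cT^2$. Then*
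$$
y^*(t)=c\min(t,t_0)\,e,\qquad \ell^*=2\mathcal V\dot y^*,\qquad G(y^*,\ell^*)>0,
$$
*where $t_0\in(0,T)$ solves $c(T-t_0)^2=4\nu(1+\gamma ct_0)$.*

*Proof.* For this pair, $u=0$ and $\mu=a(y^*)-\mathcal V\dot y^*\ge(1-c)\kappa_0$. So it belongs to $\mathcal A$ and has positive gap. By (3.3) and the choice of $t_0$, we have $\pi(t)=\frac c2((t-t_0)^+)^2\kappa_0$. Hence (OS) holds by (3.1). ∎

## 4. Optimal control of viscous damage models with fatigue

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, let $\Omega_T:=(0,T)\times\Omega$, and let $\alpha,\beta>0$. The cone $\mathcal C$ consists of the nonnegative functions. We rescale time so that the viscosity parameter equals one.

As in [3, Sec. 4], the toughness is $\mathcal K=\kappa\circ H$. The function $\kappa:\mathbb R\to\mathbb R$ is Lipschitz and differentiable. The history operator $H$ is Gâteaux differentiable on $L^2(\Omega_T)$ and satisfies the estimate of Assumption 2.1.2 in $L^2(\Omega)$.

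By *linear fatigue* we mean $\mathcal K(y)(t)=\kappa_0-\kappa_1\int_0^ty\,ds$ with constants $\kappa_0>0$ and $\kappa_1\ge0$. In this case, integration by parts gives
$$
\int_0^T\langle a(y),\dot y\rangle\,dt=E(y(T))-\frac{\kappa_1T}4\|y(T)\|_{L^2(\Omega)}^2+\kappa_1\int_0^T\Big\|y-\frac{y(T)}2\Big\|_{L^2(\Omega)}^2dt. \tag{4.1}
$$

### 4.1. $H^1_0$-viscosity

The single-field model of [3, Sec. 4.1] is (EVI) with $Y=H^1_0(\Omega)$, $\mathcal V=-\Delta$ and $A=\alpha\mathcal V$. We write $q$ for the state. We call $q$ *stable* if $a(q)(t)\ge0$ for a.a. $t$. This means that the damage rate would vanish if the load were removed.

Here $f$ is the solution map of the obstacle problem, and
$$
\omega_1\le\omega_2\quad\Longrightarrow\quad f(\omega_1)\le f(\omega_2),\qquad\sigma(\omega_1)\ge\sigma(\omega_2). \tag{4.2}
$$
Indeed, the solution $v_k$ of the penalized equation $-\Delta v_k-kv_k^-=\omega$ increases with $\omega$. As $k\to\infty$, $v_k\to f(\omega)$ in $Y$ and hence $kv_k^-\to\sigma(\omega)$ in $Y^*$. We also use that the solution of an obstacle problem increases with the obstacle; see [15].

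**Lemma 4.1 (Splitting in $H^1_0$).** *Every $b\ge0$ belongs to $\mathcal D$.*

*Proof.* Let $v\ge0$ and $u:=f(\mathcal Vv-b)$. Then $w:=\mathcal Vv+\sigma(\mathcal Vv-b)=\mathcal Vu+b$. Consider
$$
Z:=\{v'\in Y:\ v'\ge u,\ \ w-\mathcal Vv'\ge0,\ \ \langle w-\mathcal Vv',u\rangle=0\}.
$$
This set is closed and convex. It is bounded because $\|v'\|^2\le\langle w,v'\rangle$ on $Z$. It contains $v$ because $u\le f(\mathcal Vv)=v$ by (4.2). By the Krein–Milman theorem, it suffices to show that each extreme point $v'$ of $Z$ is complementary to $m:=w-\mathcal Vv'$.

Put $p:=v'-u\ge0$ and $\omega:=\mathcal Vp-m=b-2m$. Since $-2m\le\omega\le\mathcal Vp$, (4.2) gives
$$
0\le f(\omega)\le p,\qquad 0\le\sigma(\omega)\le\sigma(-2m)=2m .
$$
So $h:=p-f(\omega)$ satisfies $0\le h\le p$, and $\mathcal Vh=m-\sigma(\omega)$ lies between $-m$ and $m$. It follows that $v'\pm h\in Z$, and hence $h=0$. Therefore $p=f(\omega)$ and $m=\sigma(\omega)$, so $\langle m,p\rangle=0$. Together with $\langle m,u\rangle=0$, this gives $\langle m,v'\rangle=0$. ∎

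To derive stability from the data, we compare a trajectory with its stable envelope.

**Lemma 4.2 (Stable envelope).** *Let $\mathcal K\equiv\kappa_0>0$ and $(q,\ell)\in\mathcal A$. Set*
$$
n:=\tfrac1\alpha f(-a(q)),\qquad\tilde q:=q+n,\qquad\tilde u:=f(\mathcal V\dot{\tilde q}-a(\tilde q)).
$$
*Then $\tilde q\in H^1_0(0,T;Y)$ is stable, $\dot{\tilde q}\ge0$, and $\langle a(q),n\rangle=-\alpha\|n\|^2$ on $[0,T]$. Moreover, a.e. in $(0,T)$,*
$$
(\tilde u,n)=0,\qquad\|\tilde u\|\le\|u+sn\|\quad\forall\,s\in\mathbb R. \tag{4.3}
$$

*Proof.* Since $f$ is Lipschitz and $f(-\kappa_0)=0$, we have $n\in H^1_0(0,T;Y)$. Further, $a(\tilde q)=\sigma(-a(q))$ is complementary to $n$. This gives stability and the formula for $\langle a(q),n\rangle$. It also shows that $\tilde q(t)$ solves an obstacle problem with a fixed right-hand side and the increasing obstacle $q(t)$. Hence $\dot{\tilde q}\ge0$.

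Fix $t\in(0,T)$ at which $q$ and $n$ are differentiable. Put $\omega:=\mathcal V\dot{\tilde q}(t)-a(\tilde q)(t)$ and
$$
M:=\{h\in Y:\ 0\le h\le c\,n(t)\text{ for some }c>0\}.
$$
For $h\in M$, the function $s\mapsto\langle a(\tilde q)(s),h\rangle$ is nonnegative and vanishes at $t$. So its derivative vanishes at $t$ as well, and thus $\langle\omega,h\rangle=0$.

For $h\in M$ and $k>0$ let $g:=(h-k\tilde u)^+\in M$. Since $0\le h-g\le k\tilde u$, we have $\langle\sigma(\omega),h-g\rangle=0$. Using $(h-k\tilde u,g)=\|g\|^2$, we obtain
$$
0\le\langle\sigma(\omega),h\rangle=(\tilde u,h)=(\tilde u,g)=\frac{(h,g)-\|g\|^2}k\le\frac{\|h\|^2}{4k}.
$$
Letting $k\to\infty$ shows that $\tilde u(t)$ is orthogonal to $M$.

The set $M$ contains $n(t)$. It also contains the functions $(n(t)-n(t\pm s))^+/s$, which converge in $Y$ to $(\mp\dot n(t))^+$ as $s\searrow0$. Hence $(\tilde u,n)=(\tilde u,\dot n)=0$. By (3.1), $\omega=\mathcal Vu-\mu+\mathcal V(\dot n-\alpha n)$. Therefore
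$$
\|\tilde u\|^2=\langle\omega,\tilde u\rangle\le(u,\tilde u)=(u+sn,\tilde u),
$$
which proves (4.3). ∎

Let $\Lambda$ be the first Dirichlet eigenvalue of $-\Delta$.

**Theorem 4.3 (The single-field model).**

1. *For every fatigue law, each local minimizer with stable state satisfies (OS).*
2. *Let the fatigue be linear with $\kappa_1T\le2\alpha\Lambda$, and let $j$ be strictly convex. For controls with stable state, local optimality, (OS) and being the unique global minimizer are equivalent.*
3. *Let $\mathcal K\equiv\kappa_0>0$ and $j(q)=\frac12\|q-\hat q\|_2^2$ with a stable target $\hat q\in L^2(0,T;Y)$. Then the solution $(q^*,\ell^*)$ of (R) has a stable state, and $\inf(\mathrm P)=\min(\mathrm R)$. If moreover $\nu\alpha^2<1$, every local minimizer has a stable state. In that case (P) has exactly one local minimizer if $G(q^*,\ell^*)=0$, and none otherwise.*

*Proof.* Parts 1 and 2 follow from Lemma 4.1 and Theorems 3.6 and 3.9, where Assumption 3.8 holds by (4.1).

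For part 3, let $(q,\ell)\in\mathcal A$ and use the notation of Lemma 4.2. Since $\hat q$ is stable,
$$
\alpha(q-\hat q,n)=\langle a(q)-a(\hat q),n\rangle\le-\alpha\|n\|^2. \tag{4.4}
$$
Hence $\|\tilde q-\hat q\|^2\le\|q-\hat q\|^2-\|n\|^2$. Also $E(\tilde q)=E(q)-\frac\alpha2\|n\|^2$. With $\tilde\ell:=\mathcal V(2\dot{\tilde q}-\tilde u)$, the pair $(\tilde q,\tilde\ell)$ has the slack $\tilde\mu=\sigma(\mathcal V\dot{\tilde q}-a(\tilde q))$, so it lies in $\mathcal A$. Lemma 3.2 and (4.3) with $s=0$ give
$$
\mathcal I(\tilde q,\tilde\ell)\le\mathcal I(q,\ell)-\tfrac12\|n\|_2^2 .
$$
For the solution of (R) this forces $n=0$. So $q^*$ is stable, and Theorem 3.9.2 applies.

Now let $\ell$ be locally optimal and $q=S(\ell)$. The pair $(\dot{\tilde q},\tilde\mu)$ splits by Lemma 4.1, and $\mathcal V\dot{\tilde q}+\tilde\mu-a(q)=\mathcal V(\tilde u+\alpha n)$. Lemma 3.4 and (4.3) with $s=\alpha$ yield
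$$
\langle\pi,\dot n\rangle\ge\frac\nu2\big(\|u\|^2-\|\tilde u\|^2-\alpha^2\|n\|^2\big)\ge-\nu\alpha(u,n)-\nu\alpha^2\|n\|^2 .
$$
By (3.3), $\dot\pi=\nu\alpha\mathcal Vu-\mathcal V(q-\hat q)$. Together with (4.4), this gives
$$
\frac d{dt}\langle\pi,n\rangle\ge(1-\nu\alpha^2)\|n\|^2 .
$$
But $n(0)=0$ and $\langle\pi(T),n(T)\rangle=-2\nu\alpha\|n(T)\|^2\le0$. If $\nu\alpha^2<1$, we conclude that $n=0$, so $q$ is stable. Theorem 3.9.3 completes the proof. ∎

Proposition 3.10 with $e=(-\Delta)^{-1}\kappa_0$ and $\gamma=\alpha$ now gives the following.

**Corollary 4.4.** *In the setting of Theorem 4.3.3, let $\hat q(t)=ct(-\Delta)^{-1}\kappa_0$ with $0<c<1$, and let $\nu<\min(\alpha^{-2},cT^2/4)$. Then (P) has no local minimizer.*

### 4.2. Penalization ($L^2$-viscosity)

Let $L:=-\alpha\Delta:H^1(\Omega)\to H^1(\Omega)^*$ and $B_\beta:=\beta(\beta+L)^{-1}$. The operator $B_\beta$ preserves positivity and constants, and it is a self-adjoint contraction on $L^2(\Omega)$. Since $N\le3$, it maps $L^2(\Omega)$ boundedly into $L^\infty(\Omega)$.

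Eliminating the field $\varphi$ from the two-field model of [3, Sec. 4.2] gives
$$
\dot d=\big(B_\beta\ell-A_\beta d-\mathcal K(d)\big)^+,\qquad A_\beta:=\beta(I-B_\beta)=LB_\beta. \tag{4.5}
$$
This is (EVI) with $Y=L^2(\Omega)$, $\mathcal V=I$, $A=A_\beta$ and the effective load $B_\beta\ell$. In this subsection the effective load is the control. It ranges over $L^2(\Omega_T)$ and is again called $\ell$.

**Theorem 4.5 (Strong stationarity versus optimality).**

1. *For every fatigue law, $\inf(\mathrm P)=\inf(\mathrm R)$. Each local minimizer satisfies (2.3) and*
$$
\xi\ge-2\nu|z|\quad\text{a.e. in }\Omega_T. \tag{4.6}
$$
*At almost every point its state satisfies $\dot d=0$ or $\dot d\ge a(d)$.*
2. *Let the fatigue be linear, and let $j(d)=\frac12\|d-\hat d\|_2^2+\frac\rho2\|d(T)-\hat d_T\|^2$ with square integrable targets and $\nu\kappa_1T\le\rho$. Then (2.3) and (4.6) together are equivalent to local optimality, and to global optimality. There is exactly one local minimizer if the solution of (R) has zero gap, and none otherwise.*

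*Proof.* Let $v,\mu\ge0$ and $w=v+\mu$. Then $v=\int_0^1w\chi_{\{v>sw\}}\,ds$, and $w\chi_{\{v>sw\}}$ is complementary to $w-w\chi_{\{v>sw\}}$. So every nonnegative pair splits, and $\mathcal D=L^2(\Omega)$.

For a solution of (EVI) we have $\dot d=z^+$ and $\mu=z^-$. Thus (OS) says:

- where $z>0$: $\lambda=\xi\ge-2\nu z$;
- where $z<0$: $\lambda=0$ and $\xi\ge2\nu z$;
- where $z=0$: $0\le\lambda\le\xi$.

This is (2.3) together with (4.6). Where $\dot d>0$, the inequality $u\ge0$ reads $\dot d\ge a(d)$. The assertions now follow from Theorems 3.5, 3.6 and 3.9, with (4.1) providing Assumption 3.8 in part 2. ∎

**Remark 4.6.** If $a(0)>0$, then $\ell=0$ satisfies (2.3) for every $j$. In the setting of part 2, it is optimal exactly when $\xi\ge-2\nu a(0)$.

By part 1, optimal damage never advances more slowly than $a(d)$. The next theorem shows that this speed governs existence.

**Theorem 4.7 (The critical speed).** *Let $\mathcal K\equiv\kappa_0>0$ and $j(d)=\frac12\|d-\hat d\|_2^2$. Let $\hat d\in H^1_0(0,T;L^2(\Omega))$, with speed $\hat v:=\partial_t\hat d\ge0$ and resistance $\hat a:=a(\hat d)$.*

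1. *If $0<\hat v<\hat a$ on a set of positive measure, then (P) has no local minimizer for all sufficiently small $\nu$.*
2. *If $\operatorname{ess\,inf}(\hat v-\hat a)>0$, then (P) has exactly one local minimizer for all sufficiently small $\nu$, and it is global.*

*Proof.* Let $(d,\ell)$ solve (R). We suppress the dependence on $\nu$ and write $a=a(d)$, $B=B_\beta$. By (OS) and (3.1),
$$
u=(\dot d-a)^+,\qquad\mu=(a-\dot d)^+,\qquad0\le\dot d\perp\pi+\nu u\ge0. \tag{4.7}
$$
So the gap is positive exactly when $C_\nu:=\{0<\dot d<a\}$ has positive measure. By Theorem 4.5, it suffices to decide this.

We have $\nu u\ge-\pi$ and $u\ge a^-$. Where the first inequality is strict, $\dot d=0$ and so $u=a^-$. Hence $\nu u=\max(-\pi,\nu a^-)$, and in particular $u\in H^1(0,T;L^2(\Omega))$. With $\delta:=\dot d-\hat v$, (3.3) gives
$$
\dot\pi=\nu Au-(d-\hat d),\qquad\ddot\pi=\nu A\dot u-\delta,\qquad\pi(T)=2\nu a(T). \tag{4.8}
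$$

*Step 1: the limit $\nu\to0$.* Let $\hat u:=(\hat v-\hat a)^+$. Comparison with $(\hat d,2\hat v-\hat u)\in\mathcal A$ gives
$$
\frac1\nu\|d-\hat d\|_2^2+4E(d(T))+\|u\|_2^2\le4E(\hat d(T))+\|\hat u\|_2^2 .
$$
Since $E(d(T))\ge0$ and $0\le\dot d\le u+a$, both $u$ and $\dot d$ are bounded in $L^2(\Omega_T)$. By interpolation, $d\to\hat d$ in $C([0,T];L^2(\Omega))$. Each weak accumulation point of $u$ is at least $\hat u\ge0$, and $\limsup\|u\|_2\le\|\hat u\|_2$. So $u\to\hat u$ in $L^2(\Omega_T)$.

By (4.8), $\pi\to0$ in $C([0,T];L^2(\Omega))$. The formula for $\nu u$, (4.8) and the bound on $\dot d$ then show in turn that $\nu u$, $\dot\pi$ and $\nu\dot d$ tend to zero in $L^\infty(0,T;L^2(\Omega))$. So does $\nu\dot u$, because $\nu|\dot u|\le|\dot\pi|+\nu|A\dot d|$.

*Step 2: proof of 1.* Put $g:=u-\hat u+a-\hat a$, so that $g\to0$ in $L^2(\Omega_T)$. We use (4.7) and (4.8) in three cases.

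- Where $\pi>0$, we have $\dot d=0$, so $\delta\le0$.
- Where $\pi<0$, we have $u>0$ and $\dot d=u+a$, so $\delta\ge g$.
- Almost everywhere on $\{\pi=0\}$, we have $\ddot\pi=0$, so $\delta=\nu A\dot u$.

In all cases,
$$
|\delta|\le\operatorname{sgn}(\pi)\ddot\pi+|\nu A\dot u|+2|g| .
$$
For $0\le\phi\in C_c^\infty(0,T)$, Kato's inequality in the time variable gives
$$
\int_{\Omega_T}\phi\operatorname{sgn}(\pi)\ddot\pi\le\int_{\Omega_T}\ddot\phi\,|\pi|\to0 .
$$
Hence $(\dot d,a)\to(\hat v,\hat a)$ in measure. So $C_\nu$ has positive measure for all small $\nu$.

*Step 3: proof of 2.* On $C_\nu$ we have $u=\pi=0$, and therefore $\dot u=\dot\pi=\ddot\pi=0$ a.e. there. By (4.8) and $A=\beta(I-B)$, a.e. on $C_\nu$,
$$
d-\hat d=-\beta B(\nu u),\qquad\delta=-\beta B(\nu\dot u),\qquad a-\hat a=\beta(d-\hat d)-\beta B(d-\hat d).
$$
Since $B:L^2(\Omega)\to L^\infty(\Omega)$ is bounded, Step 1 shows that $|\delta|+|a-\hat a|$ is bounded on $C_\nu$ by a constant tending to zero. But $\hat v-\hat a<|\delta|+|a-\hat a|$ on $C_\nu$. So $C_\nu$ is a null set for small $\nu$. ∎

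### 4.3. The penalization limit

We now return to the load of [3]. Let $\mathcal K\equiv\kappa_0>0$, let $\hat d\in L^2(\Omega_T)$, and let $J(d,\ell)=\frac12\|d-\hat d\|_2^2+\frac\nu2\|\ell\|_2^2$. We denote by $(\mathrm Q_\beta)$ the minimization of $J$ over $\ell\in L^2(\Omega_T)$ subject to (4.5) and $d(0)=0$. This is problem (Q) of [3] for the objective $J$.

The limit $\beta\to\infty$ (cf. [13] for the state equation) leads to the unidirectional diffusion equation $\dot d=(\ell-Ld-\kappa_0)^+$ of [2, 12]. Let $\mathcal A_\infty$ be the convex set of pairs
$$
d\in H^1_0(0,T;L^2(\Omega))\cap L^\infty(0,T;H^1(\Omega)),\qquad\ell\in L^2(\Omega_T),
$$
such that $\dot d\ge0$, and $\mu:=\dot d+Ld+\kappa_0-\ell\ge0$ in $H^1(\Omega)^*$ for a.a. $t$. By weak continuity, $d(T)\in H^1(\Omega)$. Set
$$
E_\infty(d):=\frac\alpha2\|\nabla d\|^2+\kappa_0\int_\Omega d\,dx,\qquad G_\infty(d,\ell):=\|\dot d\|_2^2+E_\infty(d(T))-\int_0^T(\ell,\dot d)\,dt .
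$$
A *solution* is a pair in $\mathcal A_\infty$ satisfying the energy balance $G_\infty=0$; see [12] for the role of this balance. Problem $(\mathrm Q_\infty)$ is the minimization of $J$ over all solutions. Local optimality again refers to the $L^2$-distance of the loads. As before, the functional
$$
\mathcal I_\infty:=J+2\nu G_\infty=\frac12\|d-\hat d\|_2^2+2\nu E_\infty(d(T))+\frac\nu2\|2\dot d-\ell\|_2^2
$$
is strictly convex.

Let $W:=\{v\in H^1(\Omega):Lv\in L^2(\Omega)\}$, with the graph norm. We call a pair in $\mathcal A_\infty$ *elementary* if $\dot d$ and $\mu$ are $W$-valued step functions with $\dot d\,\mu=0$. Elementary pairs are solutions.

**Lemma 4.8.** *For each $(d,\ell)\in\mathcal A_\infty$ there are elementary pairs $(d_n,\ell_n)$ with*
$$
\|d_n-d\|_2+\|d_n(T)-d(T)\|_{H^1(\Omega)}+\|(2\dot d_n-\ell_n)-(2\dot d-\ell)\|_2\to0. \tag{4.9}
$$
*Moreover, $J(d_n,\ell_n)\to\mathcal I_\infty(d,\ell)$ and $\ell_n\rightharpoonup\ell$ in $L^2(\Omega_T)$.*

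*Proof.* The pairs $(B_\beta d,B_\beta\ell)$ have the slack $B_\beta\mu\ge0$ and converge to $(d,\ell)$ in the sense of (4.9). We may therefore assume $\dot d\in L^2(0,T;W)$ and $\mu\in L^2(\Omega_T)$. Note that
$$
2\dot d-\ell=\dot d+\mu-Ld-\kappa_0. \tag{4.10}
$$
After averaging over short time intervals, we may also assume that $(\dot d,\mu)$ is a step function.

Let $(v,m)$ be one of its values, and let $w:=v+m$. For $M\in\mathbb N$ put $k(x):=\max(1,\lceil Mv(x)/w(x)\rceil)$, with $k=1$ where $w=0$. For $i=1,\dots,M$ define
$$
v_i^0:=\frac Mk\,v\,\chi_{\{i\le k\}},\qquad m_i^0:=w\,\chi_{\{i>k\}} .
$$
Then $|v_i^0+m_i^0-w|\le\frac wk\chi_{\{i\le k\}}$, so $\frac1M\sum_i\|v_i^0+m_i^0-w\|^2\le\|w\|^2/M$.

To smooth these functions, choose compact sets $K_r\subset\{k=r\}$, $r=1,\dots,M$, whose union $K$ nearly exhausts $\Omega$ in measure. Choose $\eta_r\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\eta_r=1$ near $K_r$. Set
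$$
v_i:=v\Big(1-\sum_r\eta_r+\sum_{r\ge i}\frac Mr\eta_r\Big)\in W .
$$
Then $\frac1M\sum_iv_i=v$, $0\le v_i\le Mv$ and $v_i=v_i^0$ on $K$. Moreover, $v_i$ vanishes near $\bigcup_{r<i}K_r$. Let $m_i$ be a mollification of $m_i^0\chi_K$ with radius so small that $m_i\in C_c^\infty(\Omega)$ and $v_im_i=0$. By the choice of $M$, $K$ and the radius, $\frac1M\sum_i\|v_i+m_i-w\|^2$ is as small as we wish.

On each time interval of constancy, run through the pairs $(v_i,m_i)$ in many equal cycles. The primitives of the resulting rates converge to $d$ in $C([0,T];W)$. With (4.10) and a diagonal argument, this proves (4.9).

Finally, $J(d_n,\ell_n)=\mathcal I_\infty(d_n,\ell_n)\to\mathcal I_\infty(d,\ell)$. So $\ell_n$ and $\dot d_n$ are bounded in $L^2(\Omega_T)$, and (4.9) identifies their weak limits. ∎

**Theorem 4.9 (The convex limit problem).** *The functional $\mathcal I_\infty$ has a unique minimizer $(d^*,\ell^*)$ in $\mathcal A_\infty$.*

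1. *It holds that $\lim_{\beta\to\infty}\inf(\mathrm Q_\beta)=\inf(\mathrm Q_\infty)=\mathcal I_\infty(d^*,\ell^*)$. If $(d_\beta,\ell_\beta)$ is feasible for $(\mathrm Q_\beta)$ and $J(d_\beta,\ell_\beta)-\inf(\mathrm Q_\beta)\to0$, then $d_\beta\to d^*$ in $C([0,T];L^2(\Omega))$.*
2. *If $G_\infty(d^*,\ell^*)=0$, then $(d^*,\ell^*)$ is the only local minimizer of $(\mathrm Q_\infty)$, and it is global. Otherwise $(\mathrm Q_\infty)$ has no local minimizer.*
3. *Let $\hat d(t)=c\kappa_0t$ with $0<c<1$ and $4\nu<cT^2$. Then $(\mathrm Q_\beta)$ has no global minimizer for any $\beta>0$, and $(\mathrm Q_\infty)$ has no local minimizer.*

*Proof.* 1. Lemma 4.8 gives $\inf(\mathrm Q_\infty)=\inf\mathcal I_\infty$. If $(d,\ell)$ is elementary, then $d$ solves (4.5) with the load $\ell+\beta^{-1}L(\dot d-\mu)$, which tends to $\ell$ in $L^2(\Omega_T)$. Hence $\limsup_\beta\inf(\mathrm Q_\beta)\le\inf\mathcal I_\infty$.

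Let $(d_\beta,\ell_\beta)$ be as in the statement, so that $\ell_\beta$ is bounded. Testing (4.5) with $\dot d_\beta$ gives
$$
\int_0^t\|\dot d_\beta\|^2ds+E(d_\beta(t))=\int_0^t(B_\beta\ell_\beta,\dot d_\beta)\,ds,
$$
where $E(d)=E_\infty(B_\beta d)+\frac\beta2\|d-B_\beta d\|^2$. Thus $\dot d_\beta$ is bounded in $L^2(\Omega_T)$, $B_\beta d_\beta$ is bounded in $L^\infty(0,T;H^1(\Omega))$, and $d_\beta-B_\beta d_\beta\to0$ in $C([0,T];L^2(\Omega))$. By the Arzelà–Ascoli theorem, every sequence $\beta\to\infty$ has a subsequence with
$$
d_\beta\to d\ \text{ in }C([0,T];L^2(\Omega)),\qquad\dot d_\beta\rightharpoonup\dot d,\quad B_\beta\ell_\beta\rightharpoonup\ell\ \text{ in }L^2(\Omega_T).
$$
The inequalities $\dot d_\beta\ge0$ and $\dot d_\beta+LB_\beta d_\beta+\kappa_0-B_\beta\ell_\beta\ge0$ pass to the limit, so $(d,\ell)\in\mathcal A_\infty$. By Lemma 3.2,
$$
J(d_\beta,\ell_\beta)\ge J(d_\beta,B_\beta\ell_\beta)=\frac12\|d_\beta-\hat d\|_2^2+2\nu E(d_\beta(T))+\frac\nu2\|2\dot d_\beta-B_\beta\ell_\beta\|_2^2 .
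$$
The lower limit of the right-hand side is at least $\mathcal I_\infty(d,\ell)$. So $(d,\ell)$ minimizes $\mathcal I_\infty$. Strict convexity gives uniqueness, and hence convergence of the whole family.

2\. Let $(\bar d,\bar\ell)$ be a local minimizer. For $(d,\ell)\in\mathcal A_\infty$, the sequence of Lemma 4.8 satisfies $\ell_n\rightharpoonup\ell$ and $\|\ell_n\|_2^2\to\|\ell\|_2^2+4G_\infty(d,\ell)$. Hence
$$
\|\ell_n-\bar\ell\|_2^2\to\|\ell-\bar\ell\|_2^2+4G_\infty(d,\ell).
$$
Take $(d,\ell)=(1-\theta)(\bar d,\bar\ell)+\theta(d^*,\ell^*)$. The right-hand side tends to zero with $\theta$. So local optimality gives $\mathcal I_\infty(d,\ell)\ge\mathcal I_\infty(\bar d,\bar\ell)$ for small $\theta>0$. By convexity and uniqueness, $(\bar d,\bar\ell)=(d^*,\ell^*)$. Conversely, if $G_\infty(d^*,\ell^*)=0$, this pair is a global minimizer by part 1.

3\. Apply Proposition 3.10 with $e=\kappa_0$, $\gamma=0$ and $A=A_\beta$. The solution $(y^*,\ell^*)$ of (R) has positive gap. Both this solution and its value
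$$
m^*=\tfrac12\|y^*-\hat d\|_2^2+2\nu\kappa_0^2\,ct_0|\Omega|
$$
are independent of $\beta$. Every feasible pair of $(\mathrm Q_\beta)$ therefore satisfies $J(d,\ell)\ge J(d,B_\beta\ell)>m^*$.

Now take spatially constant loads that vanish after $t_0$ and, before $t_0$, switch rapidly between $2\kappa_0$ (time fraction $c$) and $0$. Their damage rates are $\kappa_0$ and $0$, respectively. Their states converge to $y^*$ and their costs to $m^*$. So $\inf(\mathrm Q_\beta)=m^*$, and the infimum is not attained.

By part 1, $\min\mathcal I_\infty=m^*=\mathcal I_\infty(y^*,\ell^*)$. Since $G_\infty(y^*,\ell^*)=G(y^*,\ell^*)>0$, part 2 shows that $(\mathrm Q_\infty)$ has no local minimizer. ∎

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, *Global minima for optimal control of the obstacle problem*, arXiv:1810.08556.

[2] G. Akagi, M. Kimura, *Unidirectional evolution equations of diffusion type*, arXiv:1501.01072.

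[3] L. Betz, *Strong stationarity for the control of viscous history-dependent evolutionary VIs arising in applications*, arXiv:2302.14385.

[4] L. Betz, *Strong stationarity for optimal control of a nonsmooth coupled system: application to a viscous evolutionary variational inequality coupled with an elliptic PDE*, SIAM J. Optim. 29 (2019).

[5] L. Betz, *Optimal control of a viscous damage model with fatigue*, arXiv:2302.05627.

[6] M. Chipot, G. Dal Maso, *Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem*, Adv. Math. Sci. Appl. 1 (1992).

[7] C. Christof, G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, Optimization 70 (2021).

[8] C. Clason, Y. Deng, P. Mehlitz, U. Prüfert, *Optimal control problems with control complementarity constraints*, arXiv:1809.09920.

[9] T. Geiger, D. Wachsmuth, *Optimal control of an evolution equation with non-smooth dissipation*, arXiv:1801.04077.

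[10] L. Guo, J. J. Ye, *Necessary optimality conditions for optimal control problems with equilibrium constraints*, arXiv:1605.00158.

[11] M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[12] M. Kimura, M. Negri, *Weak solutions for gradient flows under monotonicity constraints*, arXiv:1908.10111.

[13] C. Meyer, L. M. Susu, *Analysis of a viscous two-field gradient damage model II: penalization limit*, Z. Anal. Anwend. 38 (2019).

[14] L. Portinale, U. Stefanelli, *Penalization via global functionals of optimal-control problems for dissipative evolution*, arXiv:1910.10050.

[15] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, 1987.

[16] A. Vieira, B. Brogliato, C. Prieur, *Quadratic optimal control of linear complementarity systems: first-order necessary conditions and numerical analysis*, IEEE Trans. Automat. Control 65 (2020).

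[17] D. Wachsmuth, *Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost*, SIAM J. Control Optim. 57 (2019).

[18] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.
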